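\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\At}{\mathbb{A}}
\newcommand{\Bt}{\mathbb{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A necessary and sufficient maximum principle for local optimality in generic discrete-time mean-field stochastic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
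\maketitle

\begin{abstract}
\noindent We consider finite-horizon control of stochastic difference equations whose coefficients and cost depend on finitely many moments of the state. The data have bounded Lipschitz derivatives in the state and the moments. They are only continuous in the control, and the control sets need not be convex. We prove a maximum principle that implies the known variational inequality for this model. For countably generated filtrations with finitely many atoms, we complete it by a test on one symmetric matrix. For almost every member of a finite-dimensional family of affine perturbations of the problem, a control is locally optimal in $L^2$ if and only if it satisfies the maximum principle and exactly half of the eigenvalues of this matrix are positive. For a fixed problem, the test decides local optimality at every extremal that satisfies a regularity condition. In a production and consumption model, it rejects a control that maximizes the Hamiltonian and has a coercive second variation.
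\end{abstract}

\tableofcontents

\section{Introduction}

A maximum principle selects candidates for optimality. Two questions follow: whether the principle survives without convexity, and how to tell which candidates are minimizers. In discrete time the first question is already delicate. Butkovskii \cite{But} showed that an optimal control need not maximize the Hamiltonian, and the classical positive results assume some convexity of the velocity sets \cite{HH}. For stochastic difference equations, Wu and Zhang \cite{WZ} treat convex control domains. Mahmudov \cite{Mah} derives necessary conditions of first and second order when the velocity sets are convex.

Ahmadova and Mahmudov \cite{AM} study systems whose coefficients and cost depend on $\E x(t)$. Their main theorem assumes convex control domains and convex velocity sets, and states that an optimal control satisfies
\begin{equation}\label{VI}
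\ip{H_u(t,\wh u(t))}{v-\wh u(t)}\le 0 .
\end{equation}
Their converse needs further convexity. Our aim is to replace \eqref{VI} by conditions that are necessary and sufficient for local optimality, without convexity and without second derivatives of the data. The closest earlier work is as follows.

\begin{itemize}
\item Dong, Nie and Wu \cite{DNW} allow dependence on the law of the state. Han and Li \cite{HL} allow dependence on the joint law of state and control, and fractional noise. Their interactions are more general than ours. Their necessary conditions are again first-order inequalities on a convex domain.

\item In continuous time, Pfeiffer \cite{Pf1,Pf2} showed that an optimal control for a law-dependent cost solves a standard problem with linearized cost; see also H\"ofer and Soner \cite{HS}. Our condition (M1) is a discrete-time form of this idea. Such a condition does not distinguish minimizers from saddle points.

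\item Spingarn and Rockafellar \cite{SR} proved that second-order conditions are generically necessary and sufficient in smooth finite-dimensional programs. Drusvyatskiy, Ioffe and Lewis \cite{DIL} proved this for semi-algebraic programs. We use perturbations of the same type. Our decision variable, however, is in general infinite-dimensional, and the dependence on it is neither smooth nor semi-algebraic.

\item We borrow several tools: the augmented Lagrangian \cite{R74}, the inertia test of quadratic programming \cite{Gould}, and Minty's parametrization \cite{Minty}, which Drusvyatskiy and Lewis \cite{DL} used to prove generic nondegeneracy. Integrals over switching surfaces appear in the second-order conditions of Christof and Wachsmuth \cite{CW} for bang-bang problems.
\end{itemize}

We assume throughout that the interaction is through finitely many moments and that the data have bounded Lipschitz derivatives in the state and the moments. Our results are the following.

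\begin{itemize}
\item Theorem \ref{thm:first} is a maximum principle for arbitrary Borel control sets and arbitrary filtrations. It contains \eqref{VI}.

\item Theorem \ref{thm:main} is the main result. It assumes a countably generated filtration with finitely many atoms, which covers Gaussian and finitely supported noise. An extremal that is regular in the sense of Definition \ref{def:reg} is locally optimal exactly when a symmetric $2D\times 2D$ matrix has $D$ positive eigenvalues. For almost every affine perturbation of the problem, \emph{all} extremals are regular. We know of no earlier characterization of this kind for nonconvex mean-field control.

\item For binary decisions with additive Gaussian noise and transversal switching, we compute the matrix by a backward recursion. An example shows that the test rejects controls accepted by the classical first-order and second-order conditions, and that an exceptional set of perturbations is unavoidable.
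\end{itemize}

Section \ref{sec:math} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:bsde} connects the backward equation with a Lagrangian. Section \ref{sec:proof} proves necessity and generic regularity, and Section \ref{sec:suff} proves sufficiency. Section \ref{sec:app} contains the applications.

\section{Mathematical description}\label{sec:math}

\begin{setting}\label{setting}
Vectors and matrices carry the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. Let $h,L>0$, let $N\ge0$ be an integer, and let $(\Omega,\F,\PP)$ be a probability space with a filtration $\F_0\subset\dots\subset\F_{N+1}$. Write $\E_k=\E\{\cdot\mid\F_k\}$. Let $\xi\in L^2(\Omega,\F_0,\R^n)$. For $0\le k\le N$, let $w_k$ be an $\F_{k+1}$-measurable $\R^d$-valued random variable with $\E_k|w_k|^2\le L$, and put $e_k=(h,w_k^1,\dots,w_k^d)^\intercal$.

Let $\At_k$ be the family of atoms of $\F_k$, and let $\At$ be the disjoint union of $\At_0,\dots,\At_N$. Thus each $A\in\At$ carries a time index $k$. We identify an $\F_k$-measurable quantity on $A\in\At_k$ with its constant value there. Let $\Omega_k$ be the complement of the union of the atoms of $\F_k$. Then $\PP|_{\F_k}$ is nonatomic on $\Omega_k$, and $\Omega_k\subset\Omega_{k+1}$ up to null sets.
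\end{setting}

The letter $C$ denotes constants that may change from line to line.

\section{Statement of main results}\label{sec:main}

Let $U_k\subset\R^r$ be nonempty Borel sets. The set $\U$ of admissible controls consists of all $u=(u_k)_{k=0}^N$ with $u_k\in L^2(\Omega,\F_k,\R^r)$ and $u_k\in U_k$. It carries the $L^2$ distance. The state equation is
\begin{equation}\label{state}
x_{k+1}=x_k+g_k(x_k,y_k,u_k)e_k,\qquad x_0=\xi,\qquad y_k=\E\gamma_k(x_k).
\end{equation}
Here $g_k=(f_k,\sigma_k^1,\dots,\sigma_k^d)$ takes values in $\R^{n\times(d+1)}$, so that $g_ke_k=hf_k+\sum_j\sigma^j_kw^j_k$. The cost is
\begin{equation}\label{cost}
J(u)=\E\varphi(x_{N+1},y_{N+1})+\E\sum_{k=0}^Nl_k(x_k,y_k,u_k)\longrightarrow\min .
\end{equation}
The maps $\gamma_k:\R^n\to\R^{n_k}$, with $n_k\ge0$, are deterministic. The other coefficients may be random: $g_k$ and $l_k$ are $\F_k$-measurable, and $\varphi$ is $\F_{N+1}$-measurable. The model of \cite{AM} has $\gamma_k(x)=x$. A control is \emph{locally optimal} if it minimizes $J$ on a neighbourhood in $\U$.

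\begin{description}
\item[(A1)] Each of $g_k,l_k,\varphi,\gamma_k$ is differentiable in $(x,y)$. The derivative is bounded by $L$ and is $L$-Lipschitz in $(x,y)$. The functions and these derivatives are continuous in the control variable $v$.
\item[(A2)] $|g_k(0,0,v)|^2+|l_k(0,0,v)|+|\varphi(0,0)|\le\varpi+L|v|^2$ for an integrable random variable $\varpi$.
\item[(A3)] Each $\F_k$ is countably generated up to null sets, and $\At$ is finite.
\end{description}

The regularity in (A1) is that of \cite{AM}, except that we treat the $y$-derivatives, which enter the adjoint equation there, like the $x$-derivatives. Assumption (A3) holds if $\F_k=\sigma(\xi,w_0,\dots,w_{k-1})$ and the laws of $\xi$ and of each $w_k$ have finitely many point masses, possibly none.

Let $\wh u\in\U$, with state $\wh x$ and moments $\wh y$. Write $\psi[v]=\psi(\wh x_k,\wh y_k,v)$ for a function $\psi$ at time $k$. The adjoint equation is
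\begin{equation}\label{adj}
\begin{cases}
\mu_{N+1}=\E\nabla_y\varphi,\qquad p_{N+1}=-\nabla_x\varphi-\gamma_{N+1}'(\wh x_{N+1})^\intercal\mu_{N+1},\\[2pt]
\pi_k=\E_k\{p_{k+1}e_k^\intercal\},\qquad H_k(x,y,v)=\ip{\pi_k}{g_k(x,y,v)}-l_k(x,y,v),\\[2pt]
\mu_k=-\E\nabla_yH_k[\wh u_k],\qquad p_k=\E_kp_{k+1}+\nabla_xH_k[\wh u_k]-\gamma_k'(\wh x_k)^\intercal\mu_k,
\end{cases}
\end{equation}
where $\varphi$ is differentiated at $(\wh x_{N+1},\wh y_{N+1})$. The columns of $\pi_k$ are $h\E_kp_{k+1}$ and $q_k^j=\E_k\{p_{k+1}w_k^j\}$, so $H_k$ is the Hamiltonian of \cite{AM}. The recursion is explicit, and its solution is bounded by (A1).

For $u\in\U$, let $\bar x$ solve $\bar x_{k+1}=\bar x_k+g_k(\bar x_k,\wh y_k,u_k)e_k$ with $\bar x_0=\xi$. Define the random variable
\[
\Cc(u)=\varphi(\bar x_{N+1},\wh y_{N+1})+\sum_{k=0}^Nl_k(\bar x_k,\wh y_k,u_k)+\sum_{k=0}^{N+1}\ip{\mu_k}{\gamma_k(\bar x_k)} .
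\]

\begin{theorem}\label{thm:first}
Assume Setting \ref{setting}, (A1) and (A2), and let $\wh u$ be locally optimal. Then the following hold for $0\le k\le N$.
\begin{description}
\item[(M1)] If $u\in\U$ and $u_j=\wh u_j$ for $j<k$, then $\E_k\Cc(u)\ge\E_k\Cc(\wh u)$ a.s.\ on $\Omega_k$.
\item[(M2)] For every $A\in\At_k$ there are $\kappa\ge0$ and a neighbourhood $O_A$ of $\wh u_k|_A$ such that, on $A$,
\[
H_k[v]-H_k[\wh u_k]\le\kappa\,|g_k[v]-g_k[\wh u_k]|^2\qquad\text{for all }v\in U_k\cap O_A .
\]
\end{description}
If $\wh u$ is globally optimal, one can take $O_A=\R^r$. If $U_k$ is convex and $g_k,l_k$ are $C^1$ in $(x,y,v)$ with bounded derivatives, then (M1) and (M2) imply $\ip{\nabla_vH_k[\wh u_k]}{v-\wh u_k}\le0$ a.s.\ for every $v\in U_k$.
\end{theorem}

We call a control that satisfies (M1) and (M2) an \emph{extremal}.

\paragraph{The frozen system.}
To decide which extremals are minimizers, we treat the moments and the velocities on atoms as free parameters. Let $\Bt\subset\At$ be finite, and let
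\[
m=\big((y_k)_{k=0}^{N+1},(s_A)_{A\in\Bt}\big)\in\R^D,\qquad s_A\in\R^{n\times(d+1)} .
\]
The \emph{frozen state} of $(m,u)$ starts at $\xi$ and satisfies
\begin{equation}\label{frozen}
x_{k+1}=x_k+\begin{cases}s_Ae_k&\text{on }A\in\Bt\cap\At_k,\\ g_k(x_k,y_k,u_k)e_k&\text{elsewhere.}\end{cases}
\end{equation}
Let $I(m,u)$ be the expectation in \eqref{cost} for this state and these $y_k$. Let $G(m,u)\in\R^D$ have the blocks
\[
G_k=\E\gamma_k(x_k),\qquad G_A=g_k(x_k,y_k,u_k)|_A .
\]
By Lemma \ref{lem:reg} below, for each $b\in\R^D$ the equation $m=G(m,u)-b$ has a unique solution $m_b(u)$. In particular $J(u)=I(m_0(u),u)$.

For the rest of this section, assume (A3) and take $\Bt=\At$. In the model of \cite{AM} with nonatomic noise, the only atom is $\Omega$ at time $0$, and $D=n(N+d+3)$.

\paragraph{The perturbed problems.}
For $\theta=(a,b)\in\R^{2D}$, Problem $\Pb(\theta)$ is to minimize
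\[
J_\theta(u)=I(m_b(u),u)-\ip{a}{m_b(u)}\qquad\text{over }\U .
\]
Thus $\Pb(0)$ is the original problem. In general, $\Pb(\theta)$ is problem \eqref{state}--\eqref{cost} with the data
\begin{gather*}
\gamma_k-b_k,\qquad g_k-\sum_{A\in\At_k}\one_Ab_A,\qquad \varphi-\ip{a_{N+1}}{y},\\
l_k-\ip{a_k}{y}-\sum_{A\in\At_k}\frac{\one_A}{\PP(A)}\ip{a_A}{g_k-b_A}.
\end{gather*}
These data satisfy (A1) and (A2) with other bounds, so Theorem \ref{thm:first} applies to $\Pb(\theta)$.

Since $\At$ is finite, an extremal $\wh u$ of $\Pb(\theta)$ satisfies (M2) with a single integer $\kappa\ge0$ and with open balls $O_A\ni\wh u_k|_A$ of rational centre and radius. We call such a pair $(\kappa,O)$ a \emph{frame} for $\wh u$. If there are no atoms, there is nothing to choose. Let $\U^O$ be the set of $u\in\U$ with $u_k|_A\in O_A$ for all atoms $A$. For $z=(m,\lambda)\in\R^{2D}$, put
\begin{equation}\label{Lag}
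\begin{aligned}
\Lambda(z,u)&=I(m,u)+\ip{\lambda}{G(m,u)-m}+\kappa\sum_{A\in\At}\PP(A)\,|G_A(m,u)-s_A|^2,\\
W(z)&=\inf_{u\in\U^O}\Lambda(z,u)\in[-\infty,\infty).
\end{aligned}
\end{equation}
For fixed $z$, the function $\Lambda(z,\cdot)$ is the expectation of an additive cost along \eqref{frozen}. Hence $W(z)$ is the value of an ordinary control problem, with no mean-field term. It does not depend on $\theta$.

We write $\theta\in\partial W(z)$ if $W(z)$ is finite and $W(z')\le W(z)+\ip{\theta}{z'-z}+o(|z'-z|)$ as $z'\to z$. Let
\[
\Gamma=\{(\theta,z,u):\ u\in\U^O,\ \Lambda(z,u)=W(z),\ \nabla_z\Lambda(z,u)=\theta\}.
\]
Every triple in $\Gamma$ satisfies $\theta\in\partial W(z)$. By Lemma \ref{lem:lag} below, an extremal $\wh u$ of $\Pb(\theta)$ with frame $(\kappa,O)$ determines a unique $\wh z$ with $(\theta,\wh z,\wh u)\in\Gamma$.

\begin{definition}\label{def:reg}
The extremal $\wh u$ is \emph{regular} for the frame $(\kappa,O)$ if the following two conditions hold.
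\begin{description}
\item[(R1)] There is a $2D\times2D$ matrix $S$ such that
\[
z'-\wh z=S(\theta'-\theta)+o(|\theta'-\theta|)\quad\text{as }(z',\theta')\to(\wh z,\theta)\text{ with }\theta'\in\partial W(z').
\]
\item[(R2)] For every $\eta\in\R^{2D}$ there are $t_i\downarrow0$ and $(\theta_i,z_i,u^i)\in\Gamma$ such that $u^i\to\wh u$ and $\theta_i=\theta+t_i\eta+o(t_i)$.
\end{description}
We call $S$ the \emph{response matrix}.
\end{definition}

The matrix $S$ describes how the moments and their multipliers react to a change of $\theta$. Condition (R2) says that, to first order, controls close to $\wh u$ realize every such change.

\begin{theorem}\label{thm:main}
Assume Setting \ref{setting} and (A1)--(A3).
\begin{enumerate}
\item[(i)] Let $\theta=(a,b)$ be arbitrary, and let $\wh u$ be an extremal of $\Pb(\theta)$ that is regular for a frame $(\kappa,O)$. Then $S$ is unique and symmetric, and it has at most $D$ positive eigenvalues, counted with multiplicity. The following are equivalent:
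\begin{enumerate}
\item[(a)] $\wh u$ is locally optimal for $\Pb(\theta)$;
\item[(b)] $S$ has exactly $D$ positive eigenvalues;
\item[(c)] there are $c,\varepsilon>0$ such that
\[
J_\theta(u)\ge J_\theta(\wh u)+c\,|m_b(u)-m_b(\wh u)|^2
\]
for all $u\in\U^O$ with $|m_b(u)-m_b(\wh u)|\le\varepsilon$.
\end{enumerate}
\item[(ii)] For all $\theta$ outside a Lebesgue null subset of $\R^{2D}$, every extremal of $\Pb(\theta)$ is regular for each of its frames.
\end{enumerate}
Consequently, for almost every $\theta$, a control is locally optimal for $\Pb(\theta)$ if and only if it satisfies (M1), (M2) and (b).
\end{theorem}

In (c), the control $u$ may be far from $\wh u$ in $L^2$. The next result gives a way to check regularity and find $S$ for a given problem, such as $\Pb(0)$.

\begin{proposition}\label{prop:crit}
Assume Setting \ref{setting} and (A1)--(A3), and let $\wh u$ be an extremal of $\Pb(\theta)$ with a given frame. Suppose that $W$ has a second-order Taylor expansion at $\wh z$ with an invertible Hessian $\Xi$. Suppose also that, for $z$ near $\wh z$, the function $\Lambda(z,\cdot)$ has a minimizer $u^z$ on $\U^O$, and that $u^z\to\wh u$ as $z\to\wh z$. Then $\wh u$ is regular and $S=\Xi^{-1}$.
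\end{proposition}

\begin{remark}
Theorem \ref{thm:main} also covers extremals at which $W$ is not differentiable. Let $\F_0$ be nonatomic and take $N=0$, $x_1=u_0\in\{-1,1\}$ and $J=c(\E x_1)^2$ with $c\ne0$. Near the origin, $W(y,\lambda)=cy^2-\lambda y-|\lambda|$. A control with mean zero has $S=\operatorname{diag}(1/(2c),0)$, and (b) reads $c>0$.
\end{remark}

\section{Backward stochastic difference equations}\label{sec:bsde}

In this section $\Bt\subset\At$ is any finite set, and only (A1) and (A2) are assumed. We show that \eqref{adj} supplies the Lagrange multiplier for the constraint $m=G(m,u)$.

\begin{lemma}\label{lem:reg}
The maps $I$ and $G$ are differentiable in $m$. Their derivatives are bounded and Lipschitz in $m$, uniformly in $u\in\U$. The maps and their derivatives are continuous on $\R^D\times\U$. The matrix $\Id-G_m$ is invertible. The solution $m_b(u)$ exists and is unique, and
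\begin{equation}\label{err}
|m_b(u)-m|\le C\,|G(m,u)-b-m|\qquad\text{for all }m,b,u .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_k$ be the pathwise derivative in $m$ of the frozen state $x_k$. By (A1), there is $C_0\ge1$ such that
\[
1+|Y_k|\le M_k:=\prod_{j<k}C_0(1+|e_j|).
\]
Successive conditioning gives $\E M_k^2<\infty$. For two parameters $m,m'$ we have $|x_k-x_k'|\le M_k|m-m'|$, and therefore
\[
|Y_{k+1}-Y'_{k+1}|\le C(1+|e_k|)\big(|Y_k-Y_k'|+M_k^2|m-m'|\big).
\]
By induction, $|Y_k-Y_k'|\le CM_k^2|m-m'|$. We may thus differentiate $I$ and $G$ under the expectation, and the uniform bounds follow.

Let $(m^i,u^i)\to(m,u)$, and suppose that the states at time $k$ converge in $L^2$. Then the values of $g_k$ converge in probability, and their squares are uniformly integrable by (A1) and (A2). Since $\E_k|e_k|^2$ is bounded, the states at time $k+1$ converge in $L^2$. In the same way the costs converge in $L^1$. The derivatives $Y_k$ converge in probability and are dominated by $M_k$. This proves the continuity assertions.

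Order the blocks of $m$ by time, placing $y_k$ before the blocks $s_A$ with $A\in\At_k$. Each block of $G$ depends only on earlier blocks of $m$. Hence $G_m$ is nilpotent, and $m=G(m,u)-b$ can be solved uniquely, block by block. Finally,
\[
m_b(u)-m=\big(G(m_b(u),u)-G(m,u)\big)+\big(G(m,u)-b-m\big),
\]
and induction over the blocks gives \eqref{err}.
\end{proof}

Put $\Lambda_0(m,\lambda,u)=I(m,u)+\ip{\lambda}{G(m,u)-m}$. Then $J(u)=\Lambda_0(m_0(u),\lambda,u)$ for every $\lambda$.

\begin{lemma}\label{lem:adj}
Let $\wh u\in\U$ and $\wh m=m_0(\wh u)$. Let $\wh\lambda$ have the blocks $\wh\lambda_k=\mu_k$ and $\wh\lambda_A=-\PP(A)\pi_k|_A$. Then $\nabla_m\Lambda_0(\wh m,\wh\lambda,\wh u)=0$.
\end{lemma}

\begin{proof}
For the frozen state of any pair $(m,u)$, conditioning on $\F_k$ in \eqref{frozen} gives
\[
\E\ip{p_{k+1}}{x_{k+1}-x_k}=\E\ip{\pi_k}{g_k(x_k,y_k,u_k)}+\sum_{A\in\Bt\cap\At_k}\ip{\wh\lambda_A}{G_A-s_A}.
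\]
It follows that
\begin{equation}\label{dual}
\begin{aligned}
\Lambda_0(m,\wh\lambda,u)=\E\Big\{&\varphi(x_{N+1},y_{N+1})+\sum_{k=0}^{N+1}\ip{\mu_k}{\gamma_k(x_k)-y_k}\\
&+\sum_{k=0}^N\big(\ip{p_{k+1}}{x_{k+1}-x_k}-H_k(x_k,y_k,u_k)\big)\Big\}.
\end{aligned}
\end{equation}
Differentiate in $m$ at $(\wh m,\wh u)$. The terms arising from the explicit dependence on $y_k$ vanish by the definition of $\mu_k$. The parameters $s_A$ enter only through the state. For $1\le k\le N$, the $\F_k$-measurable derivative $Y_k$ has the coefficient
\[
\gamma_k'(\wh x_k)^\intercal\mu_k+p_k-p_{k+1}-\nabla_xH_k[\wh u_k].
\]
By \eqref{adj}, its conditional expectation given $\F_k$ is zero. The coefficient of $Y_{N+1}$ vanishes by the terminal condition, and $Y_0=0$.
\end{proof}

\section{Proofs of necessity and generic regularity}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:first}}

\emph{Condition (M1).} Take $\Bt=\emptyset$. Then $\Lambda_0(\wh m,\wh\lambda,u)$ equals $\E\Cc(u)$ up to a constant. Let $u$ agree with $\wh u$ before time $k$, and let $B\in\F_k$ with $B\subset\Omega_k$. Consider the integrable vector
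\[
X=\Big(\sum_j|u_j-\wh u_j|^2,\ \ \Cc(u)-\Cc(\wh u),\ \ \big(\gamma_j(\bar x_j)-\gamma_j(\wh x_j)\big)_j\Big).
\]
Lyapunov's theorem states that a nonatomic finite-dimensional vector measure has convex range. Hence for $0<\varepsilon<1$ there is $B_\varepsilon\in\F_k$ with $B_\varepsilon\subset B$ and $\E\{\one_{B_\varepsilon}X\}=\varepsilon\E\{\one_BX\}$.

Let $u^\varepsilon$ equal $u$ on $B_\varepsilon$ and $\wh u$ elsewhere. It is admissible and tends to $\wh u$ as $\varepsilon\to0$. The frozen state of $(\wh m,u^\varepsilon)$ is $\bar x$ on $B_\varepsilon$ and $\wh x$ elsewhere. Thus $G(\wh m,u^\varepsilon)-\wh m=O(\varepsilon)$, and \eqref{err} gives $m_0(u^\varepsilon)-\wh m=O(\varepsilon)$. By Lemma \ref{lem:adj} and the continuity of $\nabla_m\Lambda_0$,
\[
J(u^\varepsilon)=\Lambda_0(\wh m,\wh\lambda,u^\varepsilon)+o(\varepsilon)
=J(\wh u)+\varepsilon\,\E\{\one_B(\Cc(u)-\Cc(\wh u))\}+o(\varepsilon).
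\]
Local optimality makes the last expectation nonnegative. Since $B$ is arbitrary, (M1) follows.

\emph{Condition (M2).} Take $\Bt=\{A\}$ with $A\in\At_k$. Let $u^v$ be obtained from $\wh u$ by setting $u_k=v$ on $A$, and put $m^v=m_0(u^v)$. The frozen state does not depend on $v$. Hence all blocks of $G(\wh m,u^v)-\wh m$ vanish except the $A$-block, which is $\Delta=(g_k[v]-g_k[\wh u_k])|_A$. By \eqref{err}, $|m^v-\wh m|\le C|\Delta|$.

The vectors $m^v$ and $\wh m$ have the same blocks $y_0,\dots,y_k$, so they give the same frozen state at time $k$. Therefore
\begin{align*}
J(u^v)&=\Lambda_0(m^v,\wh\lambda,\wh u)-\PP(A)\big(H_k[v]-H_k[\wh u_k]\big)|_A\\
&\le J(\wh u)+C|\Delta|^2-\PP(A)\big(H_k[v]-H_k[\wh u_k]\big)|_A ,
\end{align*}
by Lemmas \ref{lem:reg} and \ref{lem:adj}. Now $J(u^v)\ge J(\wh u)$ for $v$ near $\wh u_k|_A$, and for all $v\in U_k$ if $\wh u$ is globally optimal. This proves (M2).

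\emph{The variational inequality.} On an atom, insert $\wh u_k+\varepsilon(v-\wh u_k)$ in (M2). The right-hand side is $O(\varepsilon^2)$, and division by $\varepsilon$ gives the claim.

For $B\in\F_k$ with $B\subset\Omega_k$, replace $\wh u_k$ by $\wh u_k+\varepsilon\one_B(v-\wh u_k)$. Differentiate \eqref{dual} at $\varepsilon=0$, with $\Bt=\emptyset$ and $m=\wh m$. The terms that contain the derivative of the state cancel as in Lemma \ref{lem:adj}. What remains is $-\E\{\one_B\ip{\nabla_vH_k[\wh u_k]}{v-\wh u_k}\}$, which is nonnegative by (M1). \qed

\subsection{Duality analysis}

From now on we assume (A3), take $\Bt=\At$ and fix $(\kappa,O)$. For $\theta=(a,b)$ put
\[
\Lambda_\theta(z,u)=\Lambda(z,u)-\ip{\theta}{z}-\kappa\sum_A\PP(A)|b_A|^2,\qquad W_\theta(z)=\inf_{u\in\U^O}\Lambda_\theta(z,u).
\]
Substituting $G-m=b$ in \eqref{Lag} gives
\begin{equation}\label{JL}
J_\theta(u)=\Lambda_\theta\big((m_b(u),\lambda),u\big)\qquad\text{for every }\lambda\in\R^D .
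\end{equation}

\begin{lemma}\label{lem:lag}
The equation $\nabla_z\Lambda(z,u)=\theta$ has a unique solution $z_\theta(u)$. It is continuous in $(\theta,u)$, and its first component is $m_b(u)$. If $\wh u$ is an extremal of $\Pb(\theta)$ with frame $(\kappa,O)$, then $(\theta,z_\theta(\wh u),\wh u)\in\Gamma$.
\end{lemma}

\begin{proof}
The equation $\nabla_\lambda\Lambda=b$ says that $m=m_b(u)$. The equation $\nabla_m\Lambda=a$ is then linear in $\lambda$, with the invertible matrix $(G_m-\Id)^\intercal$. Continuity follows from Lemma \ref{lem:reg}.

For the last assertion, first let $\theta=0$. The penalty in \eqref{Lag} has zero gradient at $(\wh m,\wh u)$. So Lemma \ref{lem:adj} gives $\wh z:=z_0(\wh u)=(\wh m,\wh\lambda)$. Given $u\in\U^O$, let $\widetilde u_k$ equal $u_k$ on $\Omega_k$ and $\wh u_k$ elsewhere. The sets $\Omega_k$ increase, so the frozen state of $(\wh m,u)$ equals $\wh x$ up to the first time $k$ with $\omega\in\Omega_k$. From then on it follows the recursion that defines $\bar x$. It therefore equals the state $\bar x$ of $\widetilde u$, and
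\begin{align*}
\Lambda(\wh z,u)-\Lambda(\wh z,\wh u)={}&\E\{\Cc(\widetilde u)-\Cc(\wh u)\}\\
&+\sum_A\PP(A)\big(\kappa|g_k[u_k]-g_k[\wh u_k]|^2-H_k[u_k]+H_k[\wh u_k]\big)\big|_A .
\end{align*}
The sum is nonnegative by (M2). Put $\Omega_{-1}=\emptyset$. On the set $\Omega_k\setminus\Omega_{k-1}\in\F_k$, the control $\widetilde u$ agrees with $(\wh u_0,\dots,\wh u_{k-1},u_k,\dots,u_N)$. By (M1), this set contributes a nonnegative amount to the expectation. Outside $\Omega_N$ we have $\widetilde u=\wh u$. Hence $\wh u$ minimizes $\Lambda(\wh z,\cdot)$ on $\U^O$.

For general $\theta$, the data of $\Pb(\theta)$ give the same frozen system. They replace $G$ by $G-b$, and $I$ by $I-\ip{a}{m}-\sum_A\ip{a_A}{G_A-b_A-s_A}$. Expanding the penalty shows that the Lagrangian \eqref{Lag} built from these data is $\Lambda_\theta((m,\lambda-\tau),u)$, where $\tau_k=0$ and $\tau_A=a_A+2\kappa\PP(A)b_A$. Apply the case already proved to these data and translate $\lambda$.
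\end{proof}

On an atom $A\in\At_k$, the frozen state $x_k$ is determined by $m$, and $u_k$ lies in the bounded set $O_A$ when $u\in\U^O$. So $G_A$ is locally bounded in $m$, uniformly on $\U^O$. By Lemma \ref{lem:reg}, for each $R>0$ there is therefore $K>1$ such that $\nabla_z\Lambda(\cdot,u)$ is $(K-1)$-Lipschitz on $\{|z|\le R\}$ for all $u\in\U^O$. Define
\[
F(z)=\tfrac K2|z|^2-W(z)\quad\text{for }|z|\le R,\qquad F(z)=+\infty\quad\text{otherwise}.
\]
On the ball, $F$ is a supremum of continuous $1$-strongly convex functions. Hence $F$ is lower semicontinuous and $1$-strongly convex.

Suppose that $F$ is finite somewhere. Then its convex conjugate $F^*$ is finite and has a $1$-Lipschitz gradient $Z$, and $\zeta$ is a subgradient of $F$ at $z$ exactly when $z=Z(\zeta)$ \cite[11.3 and 12.60]{RW}. Put $\Theta(\zeta)=KZ(\zeta)-\zeta$. For $|z|<R$, the relation $\theta\in\partial W(z)$ means that $Kz-\theta$ is a subgradient of $F$ at $z$. Thus
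\begin{equation}\label{minty}
\theta\in\partial W(z)\iff(z,\theta)=(Z(\zeta),\Theta(\zeta))\ \text{ for }\zeta=Kz-\theta .
\end{equation}
This is Minty's parametrization.

\begin{lemma}\label{lem:minty}
Let $\theta\in\partial W(\wh z)$ with $|\wh z|<R$, and put $\wh\zeta=K\wh z-\theta$. Then (R1) holds if and only if $\Theta$ has an invertible derivative at $\wh\zeta$. In that case $S$ is unique and symmetric, and
\begin{equation}\label{expand}
W_\theta(z')=W_\theta(\wh z)+\tfrac12\ip{S(\theta'-\theta)}{\theta'-\theta}+o(|\theta'-\theta|^2)
\end{equation}
as $(z',\theta')\to(\wh z,\theta)$ with $\theta'\in\partial W(z')$. Moreover, there is a continuous map $\eta\mapsto z(\eta)$, defined near $0\in\R^{2D}$, such that
\begin{equation}\label{chart}
z(\eta)=\wh z+S\eta+o(|\eta|),\qquad W_\theta(z(\eta))=W_\theta(\wh z)+\tfrac12\ip{S\eta}{\eta}+o(|\eta|^2).
\end{equation}
\end{lemma}

\begin{proof}
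Let $\delta z$ and $\delta\theta$ be the increments of $Z$ and $\Theta$ for a small increment $\delta\zeta$ of $\wh\zeta$. Both are $O(|\delta\zeta|)$, and $\delta\zeta=K\delta z-\delta\theta$. By \eqref{minty}, they describe exactly the pairs $(z',\theta')$ near $(\wh z,\theta)$ with $\theta'\in\partial W(z')$.

If (R1) holds, then $\delta\zeta=(KS-\Id)\delta\theta+o(|\delta\zeta|)$. Since $\delta\zeta$ is arbitrary, $KS-\Id$ is onto, and so $\Theta'(\wh\zeta)=(KS-\Id)^{-1}$. This also determines $S$. Conversely, if $\Theta'(\wh\zeta)$ exists and is invertible, then $Z'=Z'(\wh\zeta)$ exists and (R1) holds with $S=Z'(KZ'-\Id)^{-1}$. The matrix $Z'$ is the second derivative of $F^*$ at $\wh\zeta$. It is therefore symmetric, and so is $S$.

By the Fenchel equality, $W(Z(\zeta))=\frac K2|Z(\zeta)|^2-\ip{\zeta}{Z(\zeta)}+F^*(\zeta)$. By Taylor's formula,
\[
F^*(\wh\zeta+\delta\zeta)-F^*(\wh\zeta)=\ip{\wh z+\tfrac12\delta z}{\delta\zeta}+o(|\delta\zeta|^2).
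\]
Combining the two gives
\[
W(\wh z+\delta z)-W(\wh z)=\ip{\theta}{\delta z}+\tfrac12\ip{\delta z}{\delta\theta}+o(|\delta\zeta|^2).
\]
Since $|\delta\zeta|=O(|\delta\theta|)$, this proves \eqref{expand}. For \eqref{chart}, take $z(\eta)=Z(\wh\zeta+\Theta'(\wh\zeta)^{-1}\eta)$. The corresponding increment of $\Theta$ is $\eta+o(|\eta|)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
Take $R>|\wh z|$. Since $\theta\in\partial W(\wh z)$, we have $\nabla W(\wh z)=\theta$. As $t\downarrow0$, the convex functions
\[
\nu\mapsto t^{-2}\big(F(\wh z+t\nu)-F(\wh z)-t\ip{\wh\zeta}{\nu}\big)
\]
converge to $\frac12\ip{(K\Id-\Xi)\nu}{\nu}$. When convex functions converge to a differentiable function, their subgradients converge to its gradient, uniformly on compact sets \cite[Theorem 24.5]{R70}. Hence $\theta'\in\partial W(z')$ implies
\[
\theta'-\theta=\Xi(z'-\wh z)+o(|z'-\wh z|).
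\]
This gives (R1) with $S=\Xi^{-1}$. For (R2), take $z_i=\wh z+t_i\Xi^{-1}\eta$, $u^i=u^{z_i}$ and $\theta_i=\nabla_z\Lambda(z_i,u^i)$.
\end{proof}

\subsection{Proof that (a) implies (b) in Theorem \ref{thm:main}}

Take $R>|\wh z|$ and write $\wh z=(\wh m,\wh\lambda)$. By \eqref{JL} and Lemma \ref{lem:lag}, $W_\theta(\wh z)=J_\theta(\wh u)$. Fix $\eta=(\alpha,\beta)$, and let $(\theta_i,z_i,u^i)$ be given by (R2), with $z_i=(m^i,\lambda^i)$. By Lemma \ref{lem:lag}, $z_i=z_{\theta_i}(u^i)\to\wh z$. The definition of $\Gamma$ and \eqref{expand} give
\begin{equation}\label{two}
\begin{aligned}
\Lambda_\theta(z_i,u^i)&=J_\theta(\wh u)+\tfrac12t_i^2\ip{S\eta}{\eta}+o(t_i^2),\\
\nabla_z\Lambda_\theta(z_i,u^i)&=t_i(\alpha,\beta)+o(t_i).
\end{aligned}
\end{equation}

We use $u^i$ as a competitor in $\Pb(\theta)$. The $\lambda$-component of the second line reads $G(m^i,u^i)-b-m^i=t_i\beta+o(t_i)$. By \eqref{err}, $\Delta_i:=m_b(u^i)-m^i$ is $O(t_i)$. Linearizing the equation $G(m^i+\Delta_i,u^i)-b=m^i+\Delta_i$ by means of Lemma \ref{lem:reg}, we obtain
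\[
\Delta_i=t_i\Pi\beta+o(t_i),\qquad \Pi=(\Id-G_m(\wh m,\wh u))^{-1}.
\]
For large $i$, local optimality, \eqref{JL} and the Lipschitz bound on $\nabla_z\Lambda$ yield
\begin{align*}
J_\theta(\wh u)\le J_\theta(u^i)&=\Lambda_\theta\big((m^i+\Delta_i,\lambda^i),u^i\big)\\
&\le\Lambda_\theta(z_i,u^i)+\ip{\nabla_m\Lambda_\theta(z_i,u^i)}{\Delta_i}+\tfrac K2|\Delta_i|^2 .
\end{align*}
Insert \eqref{two}, divide by $t_i^2$ and let $i\to\infty$. The result is
\[
\tfrac12\ip{S\eta}{\eta}+\ip{\alpha}{\Pi\beta}+\tfrac K2|\Pi\beta|^2\ge0\qquad\text{for all }\eta=(\alpha,\beta).
\]
For $\alpha=-K\Pi\beta$ this becomes $\ip{S\eta}{\eta}\ge K|\Pi\beta|^2$. So $S$ is positive definite on a subspace of dimension $D$, and it has at least $D$ positive eigenvalues. Lemma \ref{lem:inj} below, which does not use (a), shows that it has at most $D$. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

There are countably many pairs $(\kappa,O)$. It therefore suffices to fix one of them and an integer $R$, and to treat the extremals that have this frame and satisfy $|\wh z|<R$. We may assume that $F$ is finite somewhere, since otherwise no such extremal exists.

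By (A3), the space $\U$ has a countable base $(\mathcal O_j)$ of open sets. Let $E_j\subset\R^{2D}$ be the closure of
\[
\{Kz'-\theta':\ (\theta',z',u)\in\Gamma,\ |z'|<R,\ u\in\mathcal O_j\}.
\]
Let $\mathcal N$ consist of the points at which $\Theta$ is not differentiable, together with the points that belong to some $E_j$ without being density points of it. By Rademacher's theorem and Lebesgue's density theorem, $\mathcal N$ is null.

A Lipschitz map of $\R^{2D}$ into itself sends null sets to null sets. By the area formula, it also sends the set where its Jacobian determinant vanishes to a null set; see \cite{EG} for these facts. Hence
\[
\Theta(\mathcal N)\cup\Theta(\{\zeta\notin\mathcal N:\det\Theta'(\zeta)=0\})
\]
is null. Let $\theta$ lie outside this set, and let $\wh u$ be any extremal of $\Pb(\theta)$ of the kind considered. By Lemma \ref{lem:lag} and \eqref{minty}, the point $\wh\zeta=K\wh z-\theta$ satisfies $\Theta(\wh\zeta)=\theta$. Thus $\wh\zeta\notin\mathcal N$ and $\Theta'(\wh\zeta)$ is invertible. Lemma \ref{lem:minty} gives (R1).

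To prove (R2), fix $\eta$ and put $\nu=\Theta'(\wh\zeta)^{-1}\eta$. For each $i$, choose $j$ so that $\mathcal O_j$ contains $\wh u$ and has diameter less than $1/i$. Then $\wh\zeta\in E_j$, so $\wh\zeta$ is a density point of $E_j$. It follows that
\[
\operatorname{dist}(\wh\zeta+t\nu,E_j)=o(t)\qquad\text{as }t\downarrow0.
\]
Indeed, otherwise $E_j$ would miss a ball of radius comparable to $t$ at distance $O(t)$ from $\wh\zeta$, for a sequence $t\downarrow0$.

We can therefore choose a decreasing sequence $t_i\in(0,1/i)$ and triples $(\theta_i,z_i,u^i)\in\Gamma$ with $|z_i|<R$, $u^i\in\mathcal O_j$ and
\[
|Kz_i-\theta_i-\wh\zeta-t_i\nu|\le t_i/i .
\]
Then $u^i\to\wh u$, and \eqref{minty} gives $\theta_i=\Theta(Kz_i-\theta_i)=\theta+t_i\eta+o(t_i)$. \qed

\section{Sufficient conditions for optimality}\label{sec:suff}

In this section $\wh u$ is an extremal of $\Pb(\theta)$ that satisfies (R1). Condition (R2) is not needed. Write $\wh z=(\wh m,\wh\lambda)$, and write $z(\eta)=(m(\eta),\lambda(\eta))$ for the map in \eqref{chart}. Let $X_+$ be the sum of the eigenspaces of $S$ for its positive eigenvalues. For $\eta\in X_+$, let $P\eta\in\R^D$ be the $m$-component of $S\eta$.

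\begin{lemma}\label{lem:inj}
The map $P:X_+\to\R^D$ is injective. In particular, $\dim X_+\le D$.
\end{lemma}

\begin{proof}
The function $\Lambda_\theta(\cdot,\wh u)$ is affine in $\lambda$ and has zero gradient at $\wh z$. So for $z=(m,\lambda)$ near $\wh z$,
\begin{align*}
W_\theta(z)\le\Lambda_\theta(z,\wh u)&=\Lambda_\theta\big((m,\wh\lambda),\wh u\big)+\ip{\lambda-\wh\lambda}{G(m,\wh u)-b-m}\\
&\le W_\theta(\wh z)+C|m-\wh m|^2+C|\lambda-\wh\lambda|\,|m-\wh m| .
\end{align*}
Let $\eta\in X_+$ with $P\eta=0$. Then $m(t\eta)-\wh m=o(t)$ and $\lambda(t\eta)-\wh\lambda=O(t)$. Hence $W_\theta(z(t\eta))\le W_\theta(\wh z)+o(t^2)$. By \eqref{chart}, $\ip{S\eta}{\eta}\le0$, which forces $\eta=0$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
Assume (b). By Lemma \ref{lem:inj}, $P$ is an isomorphism. The map $\Psi(\nu)=m(P^{-1}\nu)-\wh m$ is continuous near $0\in\R^D$. By \eqref{chart}, $|\Psi(\nu)-\nu|\le|\nu|/2$ for small $\nu$.

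Let $u\in\U^O$, and suppose that $\Delta=m_b(u)-\wh m$ is small. The map $\nu\mapsto\Delta+\nu-\Psi(\nu)$ sends the closed ball of radius $2|\Delta|$ about $0$ into itself. By Brouwer's theorem it has a fixed point $\nu$. Then $\Psi(\nu)=\Delta$ and $\frac23|\Delta|\le|\nu|\le2|\Delta|$.

For $\eta=P^{-1}\nu$ we thus have $m(\eta)=m_b(u)$. Applying \eqref{JL} with $\lambda=\lambda(\eta)$, and then \eqref{chart}, we obtain
\[
J_\theta(u)=\Lambda_\theta(z(\eta),u)\ge W_\theta(z(\eta))=J_\theta(\wh u)+\tfrac12\ip{S\eta}{\eta}+o(|\eta|^2).
\]
The remainder depends only on $\eta$. Since $S$ is positive definite on $X_+$ and $|\eta|$ is comparable to $|\Delta|$, this proves (c).

Next, (c) implies (a), because $\U^O$ is a neighbourhood of $\wh u$ in $\U$ and $m_b$ is continuous. Together with Section \ref{sec:proof}, this proves (i). The last assertion of the theorem follows from (i), (ii) and Theorem \ref{thm:first}.
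\end{proof}

\section{Application}\label{sec:app}

\subsection{Binary decisions}

Let $U_k=\{0,1\}$ and
\[
x_{k+1}=x_k+hf_k(x_k,y_k,u_k)+w_k .
\]
Assume that the data are deterministic, satisfy (A1) and are $C^2$ in $(x,y)$, and that each $f_k$ is bounded. Let $\xi,w_0,\dots,w_N$ be independent and generate the filtration. Let $\xi$ have a continuous density, and let $w_k$ be centred Gaussian with covariance $h\Id$.

There are no atoms, so $z=(y,\lambda)$. Define backwards in time
\begin{align*}
V_{N+1}(x;z)&=\varphi(x,y_{N+1})+\ip{\lambda_{N+1}}{\gamma_{N+1}(x)-y_{N+1}},\\
Q_k(x,v;z)&=l_k(x,y_k,v)+\ip{\lambda_k}{\gamma_k(x)-y_k}+\E V_{k+1}\big(x+hf_k(x,y_k,v)+w_k;z\big),\\
V_k(x;z)&=\min_vQ_k(x,v;z),\qquad \Delta_k(x;z)=Q_k(x,1;z)-Q_k(x,0;z).
\end{align*}
Because of the Gaussian convolution, $\Delta_k$ is $C^1$ in $x$.

Let $\wh u$ be an extremal of $\Pb(0)$. Its switching sets are $\Sigma_k=\{x:\Delta_k(x;\wh z)=0\}$. Let $\alpha_k$ be the indicator function of $\{\Delta_k(\cdot\,;\wh z)<0\}$. Run the frozen system with the fixed feedback $\alpha$. Denote the resulting value of $\Lambda$ by $W^\alpha(z)$ and the density of $x_k$ by $\rho_k^z$.

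\begin{proposition}
Suppose that, for each $k$, $\nabla_x\Delta_k(\cdot\,;\wh z)\ne0$ on $\Sigma_k$ and $\liminf_{|x|\to\infty}|\Delta_k(x;\wh z)|>0$. Then $W$ has a second-order expansion at $\wh z$ with Hessian
\begin{equation}\label{surface}
\Xi=\nabla^2W^\alpha(\wh z)-\sum_{k=0}^N\int_{\Sigma_k}\frac{\nabla_z\Delta_k\,(\nabla_z\Delta_k)^\intercal}{|\nabla_x\Delta_k|}\,\rho_k^{\wh z}\,d\mathcal H^{n-1},
\end{equation}
where $\mathcal H^{n-1}$ is surface measure and the derivatives are taken at $\wh z$. If $\Xi$ is invertible, then $\wh u$ is locally optimal if and only if $\Xi$ has exactly $D$ positive eigenvalues.
\end{proposition}

\begin{proof}
Along the frozen state of any control, a telescoping sum gives
\[
\Lambda(z,u)-\E V_0(\xi;z)=\sum_{k=0}^N\E\{Q_k(x_k,u_k;z)-V_k(x_k;z)\}.
\]
Hence $W(z)=\E V_0(\xi;z)$, and the feedback $\one_{\{\Delta_k(\cdot;z)<0\}}$ defines a minimizer $u^z$. Each $\Sigma_k$ is a compact $C^1$ hypersurface, and $\wh x_k$ has a density. So $\wh x_k\notin\Sigma_k$ a.s., and Lemma \ref{lem:lag} gives $\wh u_k=\alpha_k(\wh x_k)$. By induction on $k$, $u^z\to\wh u$ a.s.\ as $z\to\wh z$, and hence in $L^2$. The same identity gives
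\begin{equation}\label{regret}
W^\alpha(z)-W(z)=\sum_{k=0}^N\int\big(-\Delta_k(x;z)\operatorname{sign}\Delta_k(x;\wh z)\big)^+\rho_k^z(x)\,dx .
\end{equation}
Under the fixed feedback, the transition densities are Gaussian, with means that are $C^2$ in $y$ with bounded derivatives. Therefore $W^\alpha$ is $C^2$, and $\rho_k^z(x)$ is continuous in $(x,z)$.

Next we control the dependence of $\Delta_k$ on $z$. The function $Q_k(x,v;z)-\sum_{j\ge k}\ip{\lambda_j}{\gamma_j(x)}$ is an infimum, over the later controls, of functions that are Lipschitz in $z$ near $\wh z$. The Lipschitz constant is uniform in $x$ and in the controls, by (A1) and because $\E|x_j-x|\le C$ for paths started at $x$. Hence
\[
|\Delta_k(x;z)-\Delta_k(x;\wh z)|\le C|z-\wh z|\qquad\text{for all }x.
\]
We claim that, locally uniformly in $x$,
\begin{equation}\label{lin}
\Delta_k(x;z)=\Delta_k(x;\wh z)+\ip{\nabla_z\Delta_k(x;\wh z)}{z-\wh z}+o(|z-\wh z|),
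\end{equation}
with a gradient that is continuous in $x$. Suppose that $V_{k+1}(x;\cdot)$ is differentiable at $\wh z$ for almost every $x$, as is true for $k=N$. Its difference quotients are bounded by $C(1+|x|)$. Dominated convergence against the Gaussian density then gives an expansion of the form \eqref{lin} for $Q_k$, and so for $\Delta_k$. It follows that $V_k(x;\cdot)$ is differentiable at $\wh z$ for $x\notin\Sigma_k$. Backward induction proves the claim.

The $k$-th integrand in \eqref{regret} vanishes unless $|\Delta_k(x;\wh z)|\le C|z-\wh z|$. By the hypotheses, this set is a layer of width $O(|z-\wh z|)$ around $\Sigma_k$. In this layer, use $s=\Delta_k(x;\wh z)$ as transversal coordinate, insert \eqref{lin}, and apply the identity
\[
\int_\R\big(-(s+c)\operatorname{sign}s\big)^+ds=c^2/2 .
\]
The $k$-th integral in \eqref{regret} then equals
\[
\frac12\int_{\Sigma_k}\frac{\ip{\nabla_z\Delta_k}{z-\wh z}^2}{|\nabla_x\Delta_k|}\,\rho_k^{\wh z}\,d\mathcal H^{n-1}+o(|z-\wh z|^2).
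\]
This proves \eqref{surface}. The last assertion follows from Proposition \ref{prop:crit} and Theorem \ref{thm:main}(i).
\end{proof}

\subsection{Production and consumption}

We take the capital dynamics used in \cite{AM},
\[
x_{k+1}=\varrho x_k-u_k+\tfrac12x_kw_k,\qquad \varrho=1+h(1-\delta),\qquad \E_kw_k=0,
\]
where $\delta$ is the depreciation rate. The control $u_k\in[-3,3]$ is consumption if positive and investment if negative. Let $\chi_k$ be an $\F_k$-measurable taste shock, uniform on $[-1,1]$. Then there are no atoms, and we take the filtration to be countably generated.

Let $n_0=0$, and let $y_k=\E x_k-\varrho^k\E\xi$ for $1\le k\le N+1$. Then $D=N+1$ and $y=-T\,\E u$, where $T_{kj}=\varrho^{k-1-j}$ for $j<k$ and $T_{kj}=0$ otherwise. Let $\|T\|$ denote the operator norm.

Choose a smooth adjustment cost $\Upsilon$ with $\Upsilon(v)\ge\frac12(|v|-1)^2$ and with equality for $|v|\ge\frac12$. For $c>0$, consider
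\[
J(u)=\sum_{k=0}^N\E\{\Upsilon(u_k)-\chi_ku_k\}-\frac c2|y|^2 .
\]
The reachable values of $y$ are bounded, so (A1) holds after cutting off the last term outside a large set.

Let $\wh u_k=\chi_k+\operatorname{sign}\chi_k$. Then $\wh y=0$, $p=0$ and $\mu=0$. The Hamiltonian is $H_k[v]=\chi_kv-\Upsilon(v)$, and $\wh u_k$ is a.s.\ its unique global maximizer. Since $\Cc(u)=-\sum_kH_k[u_k]$, the control $\wh u$ is an extremal, and it satisfies \eqref{VI}. For adapted $v$ with $|v_k|\le\frac12$,
\[
J(\wh u+v)-J(\wh u)=\tfrac12\big(\E|v|^2-c|T\,\E v|^2\big).
\]
So the classical second variation is coercive on $L^2$ exactly when $c\|T\|^2<1$.

We now apply Theorem \ref{thm:main}. For $|s|\le2$, the minimum of $\Upsilon(v)-sv$ is $-|s|-s^2/2$. For $s\neq0$ it is attained at $v=s+\operatorname{sign}s$. For small $\lambda$, put $\beta=T^\intercal\lambda$. Then $\Lambda(z,\cdot)$ is minimized by
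\[
u_k^z=\chi_k+\beta_k+\operatorname{sign}(\chi_k+\beta_k),
\]
which tends to $\wh u_k$ as $z\to\wh z=0$. Taking expectations gives
\[
W(y,\lambda)=-\frac c2|y|^2-\ip{\lambda}{y}-|T^\intercal\lambda|^2-\frac23(N+1).
\]
In an eigenbasis of $TT^\intercal$, with eigenvalues $\nu_j>0$, the Hessian splits into the blocks
\[
\begin{pmatrix}-c&-1\\-1&-2\nu_j\end{pmatrix}.
\]
Such a block has one positive eigenvalue if $2c\nu_j<1$, and it is negative definite if $2c\nu_j>1$.

By Proposition \ref{prop:crit} and Theorem \ref{thm:main}, $\wh u$ is locally optimal if $c\|T\|^2<\frac12$. It is not locally optimal if $c\|T\|^2>\frac12$ and no block is singular. The second conclusion extends to all $c\|T\|^2>\frac12$, because $J$ is nonincreasing in $c$ while $J(\wh u)$ does not depend on $c$.

Thus, for $\frac12<c\|T\|^2<1$, the control $\wh u$ maximizes the Hamiltonian and has a coercive second variation, yet the eigenvalue test shows that it is not optimal. The second variation misses the agents with $\chi_k$ near $0$, who can switch between investment and consumption at little cost.

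\begin{remark}
The exceptional set in Theorem \ref{thm:main} cannot be removed. The control $u^z$ has mean $2\beta$ and minimizes $J$ among controls with that mean, and
\[
J(u^z)-J(\wh u)=|\beta|^2-2c|T\beta|^2 .
\]
At $c\|T\|^2=\frac12$ this form is nonnegative and has a nontrivial kernel, so $\wh u$ is locally optimal. Subtracting $\sum_ky_k^4$ from the cost destroys local optimality. It changes neither (M1) nor the second-order expansion of $W$ at $\wh z$.
\end{remark}

\section{Conclusions}

For mean-field stochastic difference equations satisfying (A1) and (A2), we have obtained:
\begin{itemize}
\item a maximum principle without convexity, which contains the variational inequality of \cite{AM};
\item under (A3), an eigenvalue count that decides the local optimality of every regular extremal;
\item under (A3), the regularity of all extremals for almost every affine perturbation of the problem.
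\end{itemize}
The characterization concerns local optimality, and it gives no answer at an irregular extremal. Its proof uses the finite dimension of the parameter $z$. We therefore leave open the cases of general dependence on the law and of noise with infinitely many point masses.

\end{document}
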